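# Rigidity of the Newton-MR Assumptions: Inherent Stability Is Automatic and Invexity Implies Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Roosta analyzed Newton-MR with inexact Hessians under two structural assumptions: the pseudo-inverse of the Hessian is bounded, and a fixed fraction $\nu$ of the gradient lies in the range of the Hessian. They found a stable regime, $\nu=1$, and an unstable one, $\nu<1$. Here, we ask which functions satisfy these assumptions, and answer the question without requiring a continuous Hessian. On $\mathbb R^d$, they are exactly the uniformly non-degenerate functions composed with an orthogonal projection. Hence $\nu=1$ always holds, and every invex function in the class is convex. The same rigidity holds within sublevel sets of the gradient norm. On general domains, where $\nu<1$ can occur, the null-space component of the gradient is quadratically small, with a sharp constant. As consequences, we confirm a prediction of Liu and Roosta on the limiting convergence rate, and show that under Hessian errors of size $\varepsilon$, unit steps converge for every $\nu>0$ once the gradient is of order $\sqrt\varepsilon$. Larger gradients can force the step-size to collapse.

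## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ has gradient $g$ and a Hessian $H$ that may be indefinite, singular or discontinuous. The Newton-MR method [2] moves along $-H^\dagger g$ and performs a line-search on $\|g\|^2$. It was designed for *invex* functions, that is, functions whose stationary points are all global minimizers [18]. Its analysis rests on two assumptions: $\|H^\dagger\|\le 1/\gamma$, and the projection of $g$ onto the range of $H$ carries at least a fraction $\nu$ of $\|g\|^2$.

Liu and Roosta [1] extended this analysis to approximate Hessians $\tilde H$ with $\|\tilde H-H\|\le\varepsilon$. They call a perturbation *inherently stable* if it preserves the rank or if $\nu=1$. In the remaining case, the direction $-\tilde H^\dagger g$ can blow up as $\varepsilon\downarrow0$. The function with which they illustrate this, $a\xi_1^2/(b-\xi_2)$, is not defined on the whole plane. This raises a question: *which functions satisfy the assumptions of [1]? Does any of them have $\nu<1$, and is any of them invex without being convex?*

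We classify these functions, and the answer to both parts is negative (Theorems 4 and 5). The reason is that a bound on $H^\dagger$ limits how fast the null space of $H$ can turn (Theorem 2). This gives a sharp bound on the null-space component of $g$ on any domain (Theorem 3), from which we derive new convergence guarantees (Theorems 6 and 7).

Later variants of Newton-MR [3, 4] avoid the two assumptions by searching on $f$ and using directions of small or negative curvature. They do not identify the original class of functions. Near non-isolated solutions, the plain Newton iteration can fail [5], and is repaired by regularization [5] or by truncation to a known rank [6]. Our convergence results use neither device. The non-degenerate functions that appear in our classification have been studied algorithmically in [12].

The closest results come from geometry. For $C^2$ functions whose Hessian has constant rank, it is classical that the level sets of $g$ are flat [7]. Such functions need not be cylinders [8], and cylinder and Bernstein theorems under additional hypotheses can be found in [7, 8, 9, 10]. We borrow from that theory the idea of following the Hessian along a flat level set. In the setting of [1], however, neither continuity of $H$ nor constancy of its rank is available, and flatness itself has to be proved. In low regularity, Guerra and Tione [11] showed that the Hessian of a $C^{1,1}$ function has constant index if its determinant is uniformly positive almost everywhere. Our Lemma 1 treats singular and possibly unbounded Hessians, but requires them to exist everywhere. To our knowledge, Theorems 3–7 have not appeared before, even for smooth functions.

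The notation and assumptions are collected below. Section 2 contains the structure theory, and Section 3 applies it to Newton-MR. Section 4 gives examples showing sharpness, and Section 5 concludes.

### 1.1 Notation

Vectors carry the Euclidean norm and matrices the spectral norm. The open and closed balls are $B(x,b)$ and $\bar B(x,b)$, and $\partial_u$ is the derivative in the direction $u$. We put
$$N(x)=\operatorname{Null}(H(x)),\qquad P(x)=H(x)H^\dagger(x),\qquad Q(x)=I-P(x),$$
and omit $x$ when it is clear. Iterates are denoted by $x_k$, with $g_k=g(x_k)$, and coordinates by $\xi_i$. We set $1/\infty=0$. Statement numbers from [1] refer to its arXiv text.

### 1.2 Assumptions on the Objective Function

Throughout, $f$ is $C^1$ on its open domain, and $\Omega$ is an open subset of that domain. We number the assumptions as in [1], where $\Omega=\mathbb R^d$.

**Assumption 1 (Differentiability).** The gradient $g$ is Fréchet differentiable at each point of $\Omega$.

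The Hessian is then symmetric, but it need not be continuous or locally bounded.

**Assumption 2 (Moral-smoothness).** For the starting point $x_0$, there is $0<L(x_0)<\infty$ such that $\|H(y)g(y)-H(x)g(x)\|\le L(x_0)\|y-x\|$ for all $x,y\in\mathbb R^d$ with $\|g(x)\|\le\|g_0\|$.

This assumption is used only in Theorem 6(i).

**Assumption 3 (Pseudo-inverse Regularity).** For some $\gamma>0$ and all $x\in\Omega$, each eigenvalue of $H(x)$ is zero or has modulus at least $\gamma$. Equivalently, $\|H^\dagger(x)\|\le1/\gamma$.

**Assumption 4 (Null-space Property).** For some $0<\nu\le1$, we have $\|Pg\|^2\ge\nu\|g\|^2$ on $\Omega$.

Under Assumptions 1, 3 and 4, at any point of $\Omega$ where $g\neq0$, the direction $p=-H^\dagger g$ satisfies $Hp=-Pg$ and
$$\partial_p\|g\|=-\frac{\|Pg\|^2}{\|g\|}\le-\gamma\sqrt\nu\,\|p\|<0.\tag{1}$$

## 2 Pseudo-inverse Regularity and the Hessian Null Space

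We first show that eigenvalues cannot jump across the gap in Assumption 3. The proof uses Baire's theorem and a nearest-point argument, in the spirit of the Darboux theorems in [13, 14].

**Lemma 1 (Constant Inertia).** *Under Assumptions 1 and 3, the numbers of negative, zero and positive eigenvalues of $H$ are locally constant on $\Omega$.*

*Proof.* Since $f$ can be replaced by $-f$, it suffices to treat the number $n(x)$ of negative eigenvalues. Let $F$ be the set of points of $\Omega$ that have no neighborhood on which $n$ is constant. This set is closed in $\Omega$. Suppose that it is non-empty.

Put $\tau=\gamma/30$. For $m\in\mathbb N$ and a rational symmetric matrix $A$, let $F_{m,A}$ consist of those $a\in F$ for which
$$\|g(y)-g(a)-A(y-a)\|\le\tau\|y-a\|\quad\text{for all }y\in\Omega\cap B(a,1/m).\tag{2}$$
These countably many sets are closed in $F$, and they cover $F$ by Assumption 1. Baire's theorem gives $m$, $A$, $a_0\in F$ and $0<b<1/(2m)$ such that
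$$B(a_0,3b)\subset\Omega,\qquad F\cap B(a_0,3b)\subset F_{m,A}.$$
Let $n_0$ be the number of eigenvalues of $A$ below $-\gamma/2$. We have $10\tau<\gamma/2$, and $H$ has no eigenvalue in $(-\gamma,0)$. Monotonicity of eigenvalues therefore gives
$$H(y)\succeq A-10\tau I\ \Rightarrow\ n(y)\le n_0,\qquad H(y)\preceq A+10\tau I\ \Rightarrow\ n(y)\ge n_0.\tag{3}$$

Take $c\in B(a_0,b)$. If $c\in F$, then (2) yields $\|H(c)-A\|\le\tau$, so $n(c)=n_0$.

If $c\notin F$, let $a$ be a point of $F$ nearest to $c$, and put $\ell=\|a-c\|<b$. Then $a\in F_{m,A}$, and $n$ is constant on $B(c,\ell)$. Integrating (2) gives a quadratic $q$ with Hessian $A$ such that $|f-q|\le2\tau\ell^2$ on $\bar B(c,\ell)$. Each of the two functions
$$y\mapsto\pm(f(y)-q(y))+5\tau\|y-c\|^2$$
is at most $2\tau\ell^2$ at $c$, and at least $3\tau\ell^2$ on the boundary of this ball. They thus have interior minimizers $y_\pm$, where $H(y_+)\succeq A-10\tau I$ and $H(y_-)\preceq A+10\tau I$. Since $n(y_+)=n(y_-)=n(c)$, (3) gives $n(c)=n_0$.

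Hence $n$ is constant on $B(a_0,b)$, which contradicts $a_0\in F$. ∎

The next step requires an inverse function theorem without continuity of the derivative.

**Theorem 1 (Local Inversion [14]; see also [15]).** *Let $\Phi$ map an open subset of $\mathbb R^d$ into $\mathbb R^d$, and suppose that it is differentiable, with invertible Jacobian, at every point. Then every point has an open neighborhood that $\Phi$ maps homeomorphically onto an open set.*

As usual, a continuous local inverse is then differentiable, and its Jacobian is the inverse of that of $\Phi$. We use this to form a local Moreau envelope [16], which turns out to be convex even when $H$ is indefinite. A similar effect of Yosida regularization is exploited in [19].

**Lemma 2 (Flat Level Sets).** *Under Assumptions 1 and 3, for each $x\in\Omega$, both $g$ and $N$ are constant on the connected component $\Lambda(x)$ of $(x+N(x))\cap\Omega$ that contains $x$.*

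*Proof.* We first prove the local statement
$$\{y: g(y)=g(x)\}\ \text{ coincides with }\ x+N(x)\ \text{ near }x.\tag{4}$$
After translating and subtracting an affine function, we may take $x=0$, $f(0)=0$ and $g(0)=0$. Write $N=N(0)$, $r=\operatorname{Rank}H(0)$ and $s=\gamma/2$.

The map $y\mapsto y+g(y)/s$ has the invertible Jacobian $I+H/s$. By Theorem 1 and Lemma 1, it maps a neighborhood $V$ of $0$, on which $H$ has rank $r$, homeomorphically onto a ball $B(0,2b)$. Let $J$ be the inverse, and define
$$w(y)=\frac1s f(J(y))+\frac12\|y-J(y)\|^2,\qquad y\in B(0,2b).$$
Since $y-J(y)=g(J(y))/s$, the chain rule gives
$$\nabla w(y)=y-J(y),\qquad \nabla^2w(y)=\big[H(H+sI)^{-1}\big](J(y)).$$
We have $\lambda/(\lambda+s)>0$ whenever $|\lambda|\ge\gamma$. Thus $w$ is convex, and its Hessian has rank $r$ everywhere. Also $w(0)=0$ and $\nabla w(0)=0$, so $w\ge0$, and the set
$$Z=\{w=0\}=\{\nabla w=0\}=\{y\in V:g(y)=0\}$$
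is convex. For $z\in Z$, differentiating $g(tz)=0$ at $t=0^+$ shows that $z\in N$.

To obtain (4), it remains to show that $Z$ is a neighborhood of $0$ in $N$. If it is not, convexity gives a unit vector $e\in N$ with $\langle e,z\rangle\le0$ for all $z\in Z$. The subspace $S=N^\perp\oplus\mathbb Re$ has dimension $r+1$. On the sphere $\{y\in S:\|y\|=b\}$, the only possible zero of $w$ is $-be$. The quadratic
$$q(y)=\|y\|^2+2b\langle e,y\rangle$$
is negative there, so $w$ has a positive minimum on the part of the sphere where $q\ge0$. For small $\delta>0$, the function $w-\delta q$ is therefore positive on the whole sphere. It vanishes at $0$, so it has a minimizer in $S\cap B(0,b)$. At that point, $\nabla^2w\succeq2\delta I$ as a quadratic form on $S$. This contradicts $\operatorname{Rank}\nabla^2w=r$, and proves (4).

Applying (4) at two nearby points of the same level set of $g$ shows that $N(\cdot)$ is locally constant on that level set. Together with (4) and the continuity of $g$, this makes
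$$\{y\in\Lambda(x):g(y)=g(x),\ N(y)=N(x)\}$$
both open and closed in $\Lambda(x)$. ∎

We measure the extent of these flat pieces by
$$R(x)=\sup\{b>0:\ x+v\in\Omega\text{ for all }v\in N(x)\text{ with }\|v\|<b\}.$$
Clearly $R(x)\ge D(x)$, where $D(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega)$. Matrix perturbation theory would bound the rotation of $N$ by the change in $H$. The following bound involves only the change in $g$.

**Theorem 2 (Rotation of the Null Space).** *Under Assumptions 1 and 3, the projector $Q$ is differentiable on $\Omega$. For every direction $u$, we have $P(\partial_uQ)P=Q(\partial_uQ)Q=0$ and*
$$\|\partial_uQ(x)\|\le\frac{\|H(x)u\|}{\gamma R(x)}.\tag{5}$$

*Proof.* Fix $x$, and write $N=N(x)$.

We first check continuity. Suppose that $y_j\to x$ and $Q(y_j)\to Q'$. By Lemma 1, $Q'$ is an orthogonal projector of rank $\dim N$. For small $v$ and large $j$, Lemma 2 gives $g(y_j+Q(y_j)v)=g(y_j)$. In the limit $g(x+Q'v)=g(x)$, so $H(x)Q'=0$ and $Q'=Q(x)$. Since the set of orthogonal projectors is compact, $Q$ is continuous at $x$.

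For $y$ near $x$, we can therefore write
$$y+N(y)=\{x+v+a_y+T_yv:\ v\in N\},$$
where $a_y\in N^\perp$ and the linear map $T_y:N\to N^\perp$ both tend to zero as $y\to x$.

Fix $v\in N$ with $\|v\|<R(x)$, and put $z_y=a_y+T_yv$. The segment from $y$ to $x+v+z_y$ lies in $y+N(y)$. For $y$ near $x$, it also lies in $\Omega$, because it converges to the compact segment $[x,x+v]$. By Lemma 2 and differentiability of $g$ at $x+v$,
$$g(y)-g(x)=g(x+v+z_y)-g(x+v)=H(x+v)z_y+o(\|z_y\|).$$
Again by Lemma 2, the range of $H(x+v)$ is $N^\perp$, which contains $z_y$. Applying $H^\dagger(x+v)$ shows first that $z_y=O(\|y-x\|)$, and then that
$$a_y+T_yv=H^\dagger(x+v)H(x)(y-x)+o(\|y-x\|).$$
Subtracting the same relation for $-v$, we obtain
$$T_yv=\tfrac12\big[H^\dagger(x+v)-H^\dagger(x-v)\big]H(x)(y-x)+o(\|y-x\|).$$

Letting $v$ run through a basis of $N$ shows that $y\mapsto T_y$ is differentiable at $x$. Its derivative $\dot T$ in the direction $u$ satisfies $\|\dot Tv\|\le\|H(x)u\|/\gamma$ for all $v\in N$ with $\|v\|<R(x)$. Hence $\|\dot T\|$ is at most the right-hand side of (5).

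Finally, extend $T_y$ by zero on $N^\perp$. The orthogonal projector onto its graph $N(y)$ is
$$Q(y)=Q(x)+T_y+T_y^\top+O(\|T_y\|^2).$$
So $\partial_uQ=\dot T+\dot T^\top$. This matrix has zero diagonal blocks with respect to $N\oplus N^\perp$, and its norm is $\|\dot T\|$. ∎

We now bring in Assumption 4. Since $H^\dagger$ may be discontinuous, we avoid the Newton flow and use a variational argument in the style of Ekeland [17].

**Theorem 3 (Self-improvement of the Null-space Property).** *Under Assumptions 1, 3 and 4, let $x\in\Omega$, $\ell>\|g(x)\|/(\gamma\sqrt\nu)$ and $R\in(0,\infty]$. Suppose that $\bar B(x,\ell)$ lies in the domain of $f$, and that each $y$ in this ball with $0<\|g(y)\|\le\|g(x)\|$ satisfies $y\in\Omega$ and $R(y)\ge R$. Then*
$$\|Q(x)g(x)\|\le\frac{\|g(x)\|^2}{2\gamma R}.\tag{6}$$
*In particular, at any $x\in\Omega$ with $\|g(x)\|<\gamma\sqrt\nu\,D(x)$,*
$$\|Q(x)g(x)\|\le\frac{\|g(x)\|^2}{2\big(\gamma D(x)-\|g(x)\|/\sqrt\nu\big)}.\tag{7}$$

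*Proof.* If (6) fails, there is $\kappa>1/(\gamma R)$ such that the function
$$\psi=\|Qg\|-\frac\kappa2\|g\|^2$$
is positive at $x$. Put $\mu=\|g(x)\|/\ell\in(0,\gamma\sqrt\nu)$, and consider
$$S=\{y\in\Omega:\ \mu\|y-x\|+\|g(y)\|\le\|g(x)\|,\ \ \psi(y)\ge\psi(x)\}.$$
This set contains $x$. It lies in $\{y\in\bar B(x,\ell):\psi(x)\le\|g(y)\|\le\|g(x)\|\}$, which is a compact subset of $\Omega$. Since $\psi$ is continuous on $\Omega$, the set $S$ is compact.

Let $y$ minimize $\|g\|$ over $S$, and let $p=-H^\dagger g$, with all quantities evaluated at $y$. We have $Qg\neq0$ because $\psi(y)>0$, and then $Pg\ne0$ by Assumption 4. From $Hp=-Pg$ and Theorem 2,
$$\partial_p\|Qg\|^2=\langle g,(\partial_pQ)g\rangle=2\langle Qg,(\partial_pQ)Pg\rangle\ge-\frac{2\|Qg\|\,\|Pg\|^2}{\gamma R}.$$
Consequently,
$$\partial_p\psi\ge\Big(\kappa-\frac1{\gamma R}\Big)\|Pg\|^2>0.$$
By (1), we also have $\partial_p\|g\|<-\mu\|p\|$. For small $t>0$, the point $y+tp$ therefore belongs to $S$ and has a smaller gradient norm than $y$. This contradiction proves (6).

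For (7), take $\ell<D(x)$ and $R=D(x)-\ell$, and let $\ell\downarrow\|g(x)\|/(\gamma\sqrt\nu)$. ∎

We can now answer the question from the introduction.

**Theorem 4 (Classification).** *A function $f$ satisfies Assumptions 1, 3 and 4 on $\mathbb R^d$ if and only if*
$$f(x)=h(U^\top x),\tag{8}$$
*where $U\in\mathbb R^{d\times r}$, $0\le r\le d$, has orthonormal columns, and $h:\mathbb R^r\to\mathbb R$ is twice differentiable with all Hessian eigenvalues of modulus at least $\gamma$. In that case Assumption 4 holds with $\nu=1$, so every perturbation is inherently stable. Moreover, the following are equivalent:*

- *(a) $f$ is invex;*
- *(b) $f$ is bounded below;*
- *(c) $f$ has a local minimizer;*
- *(d) $h$ is $\gamma$-strongly convex.*

*Proof.* Under the assumptions, $R(x)=\infty$ for all $x$. Theorem 2 shows that $Q$ is constant, and Theorem 3 shows that $Qg=0$. Thus $f$ is constant along the fixed null space. This gives (8), with the columns of $U$ an orthonormal basis of the range of $P$.

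Conversely, (8) gives $g=U\nabla h$ and $H=U(\nabla^2h)U^\top$. The three assumptions follow, with $\nu=1$.

The coercive function $\|g(y)\|+\gamma\|y\|/2$ has a minimizer. By (1) with $\nu=1$, that point must be stationary for $f$. Hence (a) implies both (b) and (c).

Under (b), the function $f(y)+\gamma\|y\|^2/4$ has a minimizer. There $H\succeq-(\gamma/2)I$, and so $H\succeq0$ by Assumption 3. Under (c), we likewise have $H\succeq0$ at some point. In either case, Lemma 1 gives $H\succeq0$ everywhere, so $\nabla^2h\succeq\gamma I$, which is (d). Finally, (d) makes $f$ convex, and hence invex. ∎

One might hope to enlarge the class by imposing the assumptions only where the gradient is no larger than at the start. One might also exempt the stationary points, so as to admit functions such as $\max\{0,\xi_1\}^2$. Neither change allows $\nu<1$, or negative curvature of an invex function, inside that region.

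**Theorem 5 (Rigidity on Sublevel Sets).** *Let $f\in C^1(\mathbb R^d)$ and $0<G\le\infty$. Suppose that Assumptions 1, 3 and 4 hold on $\Omega=\{0<\|g\|<G\}$. Then $N$ is constant on each connected component of $\Omega$, and $Qg=0$ on $\Omega$. If $f$ is invex, then $H\succeq0$ on $\Omega$, and $f$ is convex on every convex subset of $\{\|g\|<G\}$.*

*Proof.* For $x\in\Omega$, Lemma 2 gives $g=g(x)$ on the closure of $\Lambda(x)$, so this closure lies in $\Omega$. Thus $\Lambda(x)$ is open and closed in $x+N(x)$, and $R(x)=\infty$. The first two claims follow from Theorems 2 and 3.

Now let $f$ be invex, let $\Omega_0$ be a component of $\Omega$, and take $x\in\Omega_0$. Any boundary point of $\Omega_0$ with $\|g\|<G$ is stationary, and hence minimizes $f$ globally. Let $x^\star$ minimize $\|g(y)\|+\gamma\|y-x\|/2$ over $\overline{\Omega}_0$. Then $\|g(x^\star)\|<G$, and (1) with $\nu=1$ rules out $x^\star\in\Omega_0$. So $x^\star$ is such a boundary point.

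Choose $c\in\Omega_0$ so close to $x^\star$ that $\|g\|<G$ on $\bar B(c,\|c-x^\star\|)$. Let $z$ minimize
$$\phi(y)=f(y)+\frac\gamma4\|y-c\|^2$$
over $\overline\Omega_0$. Comparison with $x^\star$ shows that $z$ lies in that ball.

Suppose that $z\notin\Omega_0$. Let $z'$ be the first point outside $\Omega_0$ on the segment from $c$ to $z$. It minimizes $f$ globally, so $\phi(z')\le\phi(z)$. However, $\partial_{c-z'}\phi(z')=-\gamma\|c-z'\|^2/2<0$, and $[c,z')\subset\Omega_0$. This contradicts the choice of $z$.

Therefore $z\in\Omega_0$ and $H(z)\succeq-(\gamma/2)I$. Assumption 3 and Lemma 1 now give $H\succeq0$ on $\Omega_0$.

Finally, along a segment $x+tu$ in $\{\|g\|<G\}$, put $\chi(t)=\langle g(x+tu),u\rangle$. This function is continuous, and $\chi'\ge0$ wherever $\chi\ne0$. If $\chi$ decreased between two points, it would also decrease across some subinterval on which it does not vanish. The mean value theorem excludes this, so $f$ is convex on the segment. ∎

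**Remark 1.** A uniform $\gamma$ is not needed for inherent stability. Suppose that Assumptions 1 and 4 hold on $\mathbb R^d$, and that $\sup_{\|x\|\le b}\|H^\dagger(x)\|=o(b)$ as $b\to\infty$. Applying (5) and (7) on $B(0,b)$ and letting $b\to\infty$, we again find that $Q$ is constant and $Qg=0$. Example 1 shows that $o(b)$ cannot be replaced by $O(b)$.

## 3 Newton-MR with Hessian Approximations

We recall the algorithm in Section 3.1, prove convergence in Section 3.2, and compare the resulting bounds with those of [1] in Section 3.3.

### 3.1 Newton-MR Algorithm: Review

We consider [1, Algorithm 1] with exact updates:
$$p_k=-\tilde H_k^\dagger g_k,\qquad x_{k+1}=x_k+\alpha_kp_k.$$
Either $\alpha_k=1$, or, for a parameter $0<\rho<1$, the step-size is the largest $\alpha\in[0,1]$ satisfying
$$\|g(x_k+\alpha p_k)\|^2\le\|g_k\|^2+2\rho\alpha\langle p_k,\tilde H_kg_k\rangle.\tag{9}$$

**Assumption 5 (Perturbation Model).** For some $\varepsilon>0$ and $C\ge1$, the symmetric matrices $\tilde H_k$ satisfy $\|\tilde H_k-H(x_k)\|\le\varepsilon$ and $\|\tilde H_k^\dagger\|\le C/\varepsilon$.

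We do not assume that the rank is preserved, and we allow $C$ to depend on $\varepsilon$. Define
$$\omega=\frac{(2+C)\,\varepsilon}{\gamma}.$$

### 3.2 Convergence Analysis

The following estimates isolate the effect of $Qg$ on the step.

**Lemma 3 (Perturbed Direction).** *Under Assumptions 3 and 5, the direction $p=-\tilde H^\dagger g$ satisfies*
$$\|p\|\le\frac{1+C}{\gamma}\|g\|+\frac C\varepsilon\|Qg\|,\qquad \|\tilde Hp+g\|\le\frac\varepsilon\gamma\|g\|+\|Qg\|,$$
$$\|Hp+g\|\le\omega\|g\|+(1+C)\|Qg\|.$$

*Proof.* Put $z=H^\dagger g$ and $e=g-\tilde Hz=Qg-(\tilde H-H)z$. Then $\|z\|\le\|g\|/\gamma$ and $\|e\|\le\|Qg\|+\varepsilon\|g\|/\gamma$. The first two bounds follow from
$$p=-\tilde H^\dagger\tilde Hz-\tilde H^\dagger e,\qquad \tilde Hp+g=(I-\tilde H\tilde H^\dagger)e.$$
The third follows from $\|Hp+g\|\le\|\tilde Hp+g\|+\varepsilon\|p\|$. ∎

#### 3.2.1 Objectives on the Whole Space

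Even when $Qg=0$, the step may have a large null-space component. By Theorem 4, that component has no effect on the gradient.

**Theorem 6 (Convergence on $\mathbb R^d$).** *Let Assumptions 1, 3 and 4 hold on $\mathbb R^d$, with any $\nu>0$, and let Assumption 5 hold.*

*(i) Under Assumption 2, if $\omega<1-\rho$, then the line-search iterates satisfy $\|g_{k+1}\|^2\le(1-\eta)\|g_k\|^2$, where*
$$\eta=2\rho\Big(1-\frac{\varepsilon^2}{\gamma^2}\Big)\min\Big\{1,\ \frac{2(1-\rho-\omega)\gamma^2}{(1+\omega)^2L(x_0)}\Big\}>0.$$

*(ii) If $H$ is $L_H$-Lipschitz and $\alpha_k=1$, then*
$$\|g_{k+1}\|\le\omega\|g_k\|+\frac{(1+\omega)^2L_H}{2\gamma^2}\|g_k\|^2.$$

*Proof.* We omit the index $k$. Theorem 4 gives $Qg=0$ and $g(x+\alpha p)=g(x+\alpha Pp)$. By Lemma 3,
$$\|Hp+g\|\le\omega\|g\|,\qquad\|Pp\|\le\frac{\|Hp\|}{\gamma}\le\frac{1+\omega}{\gamma}\|g\|.$$
Taylor's formula along $Pp$ proves (ii).

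For (i), we have $\langle p,\tilde Hg\rangle=-\|g\|^2+\|\tilde Hp+g\|^2$. Lemma 3 thus gives
$$-\|g\|^2\le\langle p,\tilde Hg\rangle\le-(1-\varepsilon^2/\gamma^2)\|g\|^2.\tag{10}$$
In particular, the gradient norms never increase, so Assumption 2 applies at each iterate. Since $Hg$ is the gradient of $\|g\|^2/2$, we obtain
$$\begin{aligned}\|g(x+\alpha p)\|^2&\le\|g\|^2+2\alpha\langle g,Hp\rangle+\alpha^2L(x_0)\|Pp\|^2\\&\le\Big(1-2\alpha(1-\omega)+\frac{\alpha^2(1+\omega)^2L(x_0)}{\gamma^2}\Big)\|g\|^2.\end{aligned}$$
By the left inequality in (10), condition (9) holds whenever
$$0\le\alpha\le\frac{2(1-\rho-\omega)\gamma^2}{(1+\omega)^2L(x_0)}.$$
Substituting the resulting lower bound on $\alpha_k$ and the right inequality in (10) into (9) proves (i). ∎

**Remark 2.** Suppose that $L(x_0)\ge2\gamma^2$, so that the cap $\alpha\le1$ plays no role. As $\varepsilon\downarrow0$, the rate $\eta$ tends to the unperturbed rate
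$$\eta_0=\frac{4\rho(1-\rho)\gamma^2}{L(x_0)}.$$
For rank-changing perturbations with $\nu=1$, the limit in [1, Corollary 2] is $\eta_0/(1+2C)^2$. Liu and Roosta predicted that this loss is not intrinsic [1, Remark 2], and Theorem 6 confirms it. In fact, the limit is $\eta_0$ whenever $\|\tilde H_k^\dagger\|=o(\gamma/\varepsilon^2)$ uniformly in $k$.

#### 3.2.2 Objectives on a Ball

On a proper domain, $\nu<1$ is possible, and the step can contain a term of size $\|Qg\|/\varepsilon$. Theorem 3 makes this term quadratic in $\|g\|$. Lemma 2 shows that moving along the null space alone leaves the gradient unchanged. We combine these two facts.

**Theorem 7 (Local Convergence Without Inherent Stability).** *Let Assumptions 1, 3 and 4 hold on $\Omega=B(x_0,D)$, with any $\nu>0$. Suppose that $H$ is $L_H$-Lipschitz there, with $L_HD\le\gamma$, and that Assumption 5 holds with $\omega\le1/8$. If*
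$$\|g_0\|\le D\,\min\Big\{\frac{\gamma\sqrt\nu}{16(1+C)},\ \frac14\sqrt{\frac{\gamma\varepsilon}{C}}\Big\},\tag{11}$$
*then the iterates with $\alpha_k=1$ remain in $B(x_0,D/4)$, converge to a stationary point, and satisfy*
$$\|g_{k+1}\|\le\omega\|g_k\|+\frac{3(1+C)}{\gamma D}\|g_k\|^2+\frac{2C}{\varepsilon\gamma D^2}\|g_k\|^3\le\frac12\|g_k\|.\tag{12}$$

*Proof.* We show by induction that $\|x_k-x_0\|\le(1-2^{-k})D/4$ and $\|g_k\|\le2^{-k}\|g_0\|$. Assume this for $k$, omit the index, and put $u=\|g\|/(\gamma D)$. By (11),
$$(1+C)u\le\frac{2^{-k}}{16},\qquad\frac{C\gamma u^2}{\varepsilon}\le\frac{2^{-k}}{16}.\tag{13}$$
Since $D(x)\ge3D/4$ and $\|g\|/\sqrt\nu\le\gamma D/4$, inequality (7) gives $\|Qg\|\le u\|g\|$. Lemma 3 then yields
$$\frac{\|p\|}{D}\le(1+C)u+\frac{C\gamma u^2}{\varepsilon}\le\frac{2^{-k}}8,\qquad\|Hp+g\|\le\big(\omega+(1+C)u\big)\|g\|.\tag{14}$$
The first bound gives the required estimate for $\|x_{k+1}-x_0\|$. The second gives $\|Pp\|\le\|Hp\|/\gamma\le2\|g\|/\gamma$.

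By Lemma 2, $g(x+Qp)=g(x)$. Therefore
$$g(x+p)=g(x)+\int_0^1H(x+Qp+tPp)\,Pp\,dt.$$
Using $\|Qp+tPp\|\le\|p\|$ and $L_H\le\gamma/D$, we obtain
$$\|g(x+p)\|\le\|g+Hp\|+L_H\|p\|\,\|Pp\|\le\|g+Hp\|+\frac{2\|p\|}{D}\|g\|.$$
Substituting (14) gives the first inequality in (12). By (13), its right-hand side is at most $(2+3+2)\|g\|/16$. This completes the induction. The steps are summable by (14), so the iterates converge, and the limit is stationary. ∎

### 3.3 Comparison with Earlier Guarantees

Table 1 compares our bounds with [1, Theorems 3–4 and Corollaries 1–3], for perturbations that may change the rank.

| Quantity | Liu and Roosta [1] | Theorems 6 and 7 |
|---|---|---|
| Null-space constant allowed | above a threshold depending on $C$ | any $\nu>0$ |
| Limit of the global rate, $\nu=1$ | $\eta_0/(1+2C)^2$ | $\eta_0$ |
| Local linear factor, $\nu=1$ | $2\sqrt{\varepsilon/\gamma}+O(\varepsilon)$ | $(2+C)\varepsilon/\gamma$ |
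| Local linear factor, $\nu<1$ | at least $(C+\sqrt2)\sqrt{1-\nu}$ | $(2+C)\varepsilon/\gamma$ |
| Initial gradient norm covered by the unit-step bound, $\nu<1$ | $O(\varepsilon^2)$ | order $\sqrt\varepsilon$ |

*Table 1: Guarantees as $\varepsilon\downarrow0$ with all other constants fixed. The second row is under the condition of Remark 2.*

In particular, Theorem 7 applies near every stationary point of the test function $a\xi_1^2/(b-\xi_2)$, $a\neq0$, of [1, Section 4.1]. That function is smooth there, has a Hessian of rank one, and satisfies Assumption 4 with $\nu=8/9$.

## 4 Sharpness Examples

### 4.1 Unstable Perturbations

A single cubic shows that Theorems 2, 3 and 7 are sharp. Non-cylindrical examples of this type go back to Sacksteder [8].

**Example 1 (Sharp Constants).** On $\mathbb R^3$, let $f=\xi_1\xi_3+\xi_2\xi_3^2$. Then
$$g=\begin{pmatrix}\xi_3\\ \xi_3^2\\ \xi_1+2\xi_2\xi_3\end{pmatrix},\qquad H=\begin{pmatrix}0&0&1\\0&0&2\xi_3\\1&2\xi_3&2\xi_2\end{pmatrix}.$$
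The null space is spanned by $(-2\xi_3,1,0)$, and the non-zero eigenvalues are $\xi_2\pm\sqrt{\xi_2^2+1+4\xi_3^2}$. It follows that
$$\|H^\dagger\|\le2|\xi_2|+1,\qquad\|Qg\|^2=\frac{\xi_3^4}{1+4\xi_3^2}\le\frac{\|g\|^2}{9}.$$
The last inequality uses $(1+4t^2)(1+t^2)-9t^2=(1-2t^2)^2$. So Assumption 4 holds on $\mathbb R^3$ with $\nu=8/9$, but not with $\nu=1$, while $H^\dagger$ grows only linearly. The growth condition in Remark 1 is thus optimal.

On the slab $\Omega=\{|\xi_2|<b\}$, Assumption 3 holds with $\gamma=1/(2b+1)$.

- At the origin, with $u=e_3$, the two sides of (5) are $2$ and $2+1/b$.
- At $(0,0,t)$, as $t\to0$, the two sides of (7) divided by $\|g\|^2$ tend to $1$ and $1+1/(2b)$.

Letting $b\to\infty$ shows that neither constant can be improved.

**Example 2 (Collapse of the Step-size).** For the same function, take $x_0=(0,0,t)$ with $0<t\le1/2$, and let $\tilde H=H+\varepsilon Q$ with $\varepsilon\le1/72$. All hypotheses of Theorem 7 other than (11) hold with $C=1$, $\gamma=1/3$, $\nu=8/9$ and absolute constants $D\le1$ and $L_H$. Since $\tilde H^{-1}=H^\dagger+Q/\varepsilon$,
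$$p_0=(-2t\beta,\ \beta,\ -\theta t),\qquad\beta=\frac{t^2}{\varepsilon(1+4t^2)}\ge\frac{t^2}{2\varepsilon},\qquad\theta=\frac{1+2t^2}{1+4t^2}\ge\frac34.$$
The third component of $g(x_0+\alpha p_0)$ is $-2\alpha^2\beta\theta t$, whereas $\|g_0\|=t\sqrt{1+t^2}<3t/2$. Any step that does not increase the gradient norm must therefore satisfy $\alpha^2\beta<1$, and hence
$$\alpha<\frac{\sqrt{2\varepsilon}}{t}.$$
For $t=\sqrt{2\varepsilon}$, we have $\|g_0\|\le2\sqrt\varepsilon$, and yet the unit step increases the gradient norm. So the order $\sqrt\varepsilon$ in (11) is optimal. For fixed $t$, the accepted step-size tends to zero with $\varepsilon$, which is the behavior observed numerically in [1].

### 4.2 Stable Perturbations and Differentiability

**Example 3 (Threshold for the Pseudo-inverse).** On $\mathbb R^2$, let $f=\gamma\xi_1^2/2$ and
$$\tilde H=\begin{pmatrix}\gamma&\varepsilon\\ \varepsilon&0\end{pmatrix},\qquad\tilde H^{-1}=\begin{pmatrix}0&1/\varepsilon\\ 1/\varepsilon&-\gamma/\varepsilon^2\end{pmatrix}.$$
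Every step is parallel to $e_2$, so the gradient never changes. With $C=\varepsilon\|\tilde H^{-1}\|$, we have $\omega\to1$ as $\varepsilon\downarrow0$. Theorem 6(i) gives convergence for any $\omega<1$ when $\rho$ is small enough. The threshold $1$ therefore cannot be raised.

**Example 4 (Two Exceptional Points).** Let $f'(\xi)$ equal $\xi$ for $\xi\le2$, $4-\xi$ on $[2,3]$, and $\xi-2$ for $\xi\ge3$. Then $f$ is $C^{1,1}$, invex and non-convex, and $|f''|=1$ except at two points. Thus Theorem 4 fails if Assumption 1 is required only almost everywhere.

## 5 Conclusions

We determined the functions covered by the assumptions of [1]. On the whole space, they are uniformly non-degenerate functions of a fixed set of linear coordinates. All Hessian perturbations are then inherently stable, and the invex members of the class are convex. The same conclusions hold locally within sublevel sets of the gradient norm. On general domains, the null-space component of the gradient is quadratically small, and the instability disappears once the gradient falls below a multiple of $\sqrt\varepsilon$.

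These results do not say that Newton-MR fails on non-convex invex problems. They show that a theory covering such problems must relax the assumptions further, for example by allowing Hessian eigenvalues to pass through zero. Our convergence theorems concern exact sub-problem solutions, and we have not treated truncated inner iterations.
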